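\documentclass[letterpaper,10pt,final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inte}{\operatorname{int}}

\title{A First-Exit Proof of the Convergence of Averaged Jacobians
for Computing Modes of Instability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a nonlinear system only just fails to recover from a disturbance, its
trajectory often converges to a saddle on the region of attraction boundary.
The unstable eigenvector at this saddle is called the mode of instability.
Wang and Fisher showed that it can be computed without locating the saddle: the
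Jacobian, averaged along a recovering trajectory up to the last time it is
unstable, converges to the Jacobian at the saddle as the parameter approaches
the recovery boundary. This paper gives a short proof of their theorem in their
setting. There the parameter set is small, the region of attraction boundary is
a finite union of stable manifolds of hyperbolic critical elements whose
connections are transverse at a base parameter value, and the saddle has one
unstable eigenvalue. The key step is to take a limit of the points at which
trajectories first leave a ball around the saddle. The argument needs neither
the inclination lemma nor transversality of the initial conditions, and it also
proves the sampled version of the theorem. It extends to numerical integration
for schemes that converge in $C^1$ and create no spurious recovery. An example
shows that the last condition, which Wang and Fisher do not impose, cannot be
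dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

A power system hit by a short circuit may or may not return to its stable
equilibrium point (SEP), depending on the values of its parameters. At a
parameter value on the boundary between these outcomes, the trajectory typically
converges to a saddle, the controlling unstable equilibrium point (CUEP). The
unstable eigenvector at the CUEP, known as the mode of instability, indicates
which states are responsible for the loss of stability \cite{FV}.

The traditional route to this vector is to find the CUEP first. It rests on the
description of the region of attraction boundary by stable manifolds
\cite{CHW}, which Fisher and Hiskens extended to parameterized systems
\cite{FH22,FH23}, and on methods for locating saddles such as those in
\cite{TVK,Wu}. Wang and Fisher \cite{WF} (see also \cite{Wang}) avoid the search.
They average the Jacobian along a recovering trajectory up to the last time at
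which it is unstable. Their main theorem \cite[Theorem~1]{WF} states that this
average tends to the Jacobian at the CUEP as the parameter approaches the
recovery boundary.

Their proof, the only one we know of, cuts the trajectory into an approach to a
ball around the CUEP, a passage through the ball, and a departure. The entry
time is controlled by the implicit function theorem, and the passage time by a
theorem from \cite{FH22}. The exit point is shown to converge by the inclination
lemma and the stability of transverse intersections. Berge's maximum theorem
then handles the two outer pieces. The sampled version has a separate proof,
based on a neighborhood of a fundamental domain of the unstable manifold.

The goal of this paper is to prove the theorem, in the same setting, without
these tools. We keep the three pieces, but observe that the exit point need not
converge. A convergent subsequence is enough, and compactness supplies one. The
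backward orbit of its limit stays in the ball, so the limit lies on the unstable
manifold of the CUEP. This manifold is a single orbit near that point, and so it
cannot cross a stable manifold in the boundary transversally. The limit
therefore recovers, which bounds the duration of the departure. The complete
proof consists of Lemmas~\ref{lem:branch} and~\ref{lem:exit} and the estimate
\eqref{eq:est}.

Taking limits of exit points is a classical device. It appears in the
Butler--McGehee lemma \cite{FW} and in the compactness theorem for broken
trajectories in Morse theory \cite[Chapter~3]{AD}. Using transversality to
restrict connections in the boundary goes back to \cite{CHW}. Our contribution
is to show that these two ideas suffice here.

The same lemmas give the spectral and sampled statements
\cite[Theorems~2 and~3]{WF}. The statement on numerical integration
\cite[Theorem~4]{WF} is different: an example shows that it fails as written.
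We prove a corrected version for schemes that converge in $C^1$ and create no
spurious recovery. Nothing in the proof of the main theorem depends on this part.

Section~\ref{sec:back} fixes the setting, and Section~\ref{sec:res} states the
results. Section~\ref{sec:ex} contains two examples, Section~\ref{sec:proof} the
proofs, and Section~\ref{sec:con} the conclusion.

\section{Background}\label{sec:back}

Let the parameter space $J\subset\R^m$ be a connected smooth manifold, and let
$f:\R^n\times J\to\R^n$ and $x_0:J\to\R^n$ be $C^1$. After the disturbance the
system obeys
\[
\dot x=f(x,p),\qquad x(0)=x_0(p).
\]
As in \cite{WF}, the flow $\phi(x,p,t)$ is defined for all $t\in\R$. We write
\[
x_p(t)=\phi(x_0(p),p,t),\qquad D(x,p)=\frac{\partial f}{\partial x}(x,p).
\]
A matrix is \emph{stable} if all its eigenvalues have negative real part, and
\emph{unstable} if one has positive real part. A \emph{critical element} is an
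equilibrium point or a periodic orbit, and $W^s$ and $W^u$ denote stable and
unstable manifolds.

Let $x^s(p)$ be a hyperbolic SEP that varies continuously with $p$, and set
\begin{align*}
\W&=\{(x,p)\in\R^n\times J: x\in W^s(x^s(p))\},\\
R&=\{p\in J:(x_0(p),p)\in\W\}.
\end{align*}
Both sets are open. The set $R$ is the \emph{recovery region}, and its boundary
$\partial R$ in $J$ is the \emph{recovery boundary}. The sets $\W$,
$\overline{\W}$ and $\partial\W$ are invariant under the flow.

The setting of \cite{WF} is given by the following result of Fisher and Hiskens
\cite{FH23}. We state the part we need, with the conditions listed in
\cite[Proposition~1]{WF}.

\begin{proposition}\label{pro:FH}
\textit{Suppose that the following hold at a base point $\bar p\in J$.
\begin{enumerate}[label=(\roman*)]
\item The nonwandering points in $\partial W^s(x^s(\bar p))$ form finitely many
critical elements $x^i(\bar p)$, $i\in I$, all hyperbolic.
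\item Their stable and unstable manifolds meet transversally.
\item Some neighborhood of infinity contains no nonwandering point and no orbit
that diverges in both time directions.
\item The map $p\mapsto f(\cdot,p)$ is continuous in the strong $C^1$ topology,
and the generic continuity condition of \cite[Theorem~4.17]{FH23} holds.
\end{enumerate}
If $J$ is a sufficiently small neighborhood of $\bar p$, then the $x^i(\bar p)$
continue to hyperbolic critical elements $x^i(p)$, and
\begin{equation}\label{eq:dec}
\partial\W=\bigcup_{i\in I}\{(x,p):p\in J,\ x\in W^s(x^i(p))\}.
\end{equation}}
\end{proposition}

\begin{remark}
Identity \eqref{eq:dec} is needed to state the theorem, since it is what
provides the CUEP, and it is part of \cite[Assumption~1]{WF}. Conditions (iii)
and (iv) enter our proofs only through it.
\end{remark}

Besides continuous dependence on initial conditions and parameters, the main
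proof uses two textbook facts. Fix $q\in J$.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{F1} \emph{Stable manifold theorem} \cite[Chapter~5]{Shub}. Let $u$
be a hyperbolic equilibrium point of $f(\cdot,q)$, and let $B$ be a sufficiently
small closed ball centered at $u$. Every point whose backward orbit stays in $B$
lies in $W^u(u)$. The local stable and unstable manifolds persist and vary $C^1$
with the parameter.
\item\label{F2} \emph{Trapping region.} There is a compact ellipsoid $V$
centered at $x^s(q)$ such that, for all $p$ near $q$, the set $V$ is forward
invariant, $V\subset W^s(x^s(p))$, and $D(\cdot,p)$ is stable on $V$.
\end{enumerate}

For \ref{F2}, solve $QD_s+D_s^{\intercal}Q=-\mathrm{Id}$ with
$D_s=D(x^s(q),q)$, and let $V$ be a small ball in the norm
$(x^{\intercal}Qx)^{1/2}$. For $p$ near $q$ the vector field points inward on
$\partial V$, and $QD+D^{\intercal}Q$ is negative definite on $V$. So $D$ is
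stable there, and the flow contracts this norm.

\section{Main Results}\label{sec:res}

\subsection{The Mode of Instability}

Fix $p^*\in\partial R$. Then $(x_0(p^*),p^*)\in\partial\W$, so by \eqref{eq:dec}
the trajectory $x_{p^*}$ converges to one of the $x^i(p^*)$. This is the
\emph{controlling critical element} of $p^*$. The following combines
\cite[Assumptions~2 and~3]{WF}.

\begin{assumption}\label{ass:cuep}
\textit{The controlling critical element of $p^*$ is an equilibrium point with
exactly one unstable eigenvalue, counted with multiplicity.}
\end{assumption}

This point is the CUEP. We denote it by $u$ and its continuation by $x^u(p)$,
and we put $A=D(u,p^*)$. Let $\lambda^*$ be the unstable eigenvalue of $A$. The
\emph{mode of instability} is a corresponding unit eigenvector $v^*$.

\subsection{Convergence of the Averaged Jacobian}

For $p\in R$ define, following \cite{WF},
\begin{align*}
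t(p)&=\sup\{t>0: D(x_p(t),p)\text{ is unstable}\},\\
F(p)&=\frac1{t(p)}\int_0^{t(p)}D(x_p(t),p)\,dt.
\end{align*}
For $p\in\partial R$, let $F(p)$ be the Jacobian at the controlling critical
element of $p$, provided that this is an equilibrium point. Thus $F(p^*)=A$.
Theorem~\ref{the:main} is the main theorem of \cite{WF}.

\begin{theorem}\label{the:main}
\textit{Assume the conditions of Proposition~\ref{pro:FH}, with $J$ sufficiently
small, and let $p^*\in\partial R$ satisfy Assumption~\ref{ass:cuep}. Then $F$ is
defined near $p^*$ in $R\cup\partial R$ and is continuous at $p^*$. In
particular,
\[
\lim_{p\to p^*,\ p\in R}F(p)=A.
\]}
\end{theorem}

\begin{remark}
In \cite{WF} it is also assumed that the family of initial conditions is
transverse to the stable manifolds in \eqref{eq:dec}, and that $p^*$ is the
boundary value closest to a generic nominal value. We use neither assumption
here. As in \cite{WF}, the size of $J$ is not quantified. It is fixed by
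Proposition~\ref{pro:FH} and Lemma~\ref{lem:branch}, independently of $p^*$.
\end{remark}

Theorem~\ref{the:spec} recovers the mode of instability from the average.

\begin{theorem}\label{the:spec}
\textit{Under the conditions of Theorem~\ref{the:main}, for $p\in R$ near $p^*$
the matrix $F(p)$ has exactly one unstable eigenvalue $\lambda(p)$, which is
real and simple. Let $v(p)$ be a unit eigenvector for it with
$v(p)^{\intercal}v^*\ge0$. Then $\lambda(p)\to\lambda^*$ and $v(p)\to v^*$ as
$p\to p^*$ in $R$.}
\end{theorem}

\subsection{Sampling and Numerical Integration}

Given a sequence of states $z_0,z_1,\dots$, let $j$ be the last index
$\ell\ge1$ at which $D(z_\ell,p)$ is unstable, and form
\begin{equation}\label{eq:sum}
\frac1j\sum_{\ell=0}^{j}D(z_\ell,p).
\end{equation}
Write $\hat F(p)$ for \eqref{eq:sum} when $z_\ell=x_p(\ell h)$ with a step
$h>0$. Theorem~\ref{the:samp} says that sampling does not change the limit.

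\begin{theorem}\label{the:samp}
\textit{Assume the conditions of Theorem~\ref{the:main} and fix any $h>0$. Then
$\hat F(p)\to A$ as $p\to p^*$ in $R$, and Theorem~\ref{the:spec} holds with
$\hat F$ in place of $F$.}
\end{theorem}

Now let $T_h:\R^n\times J\to\R^n$ be the $C^1$ one-step map of an integration
scheme, and let $T_h^\ell$ be its $\ell$th iterate at fixed $p$. As in
\cite{WF}, suppose that for small $h$ it has fixed points $x_h^s(p)$ and
$x_h^u(p)$, which tend to $x^s(p)$ and $x^u(p)$ locally uniformly as $h\to0$
(compare \cite{Beyn}). Take $z_\ell=T_h^\ell(x_0(p),p)$. Let $R_h$ be the set of
$p$ for which $z_\ell\to x_h^s(p)$, and write $\tilde F_h(p)$ for
\eqref{eq:sum}.

\begin{assumption}\label{ass:num}
\textit{The scheme has the following two properties.
\begin{enumerate}[label=(\alph*)]
\item As $h\to0$, the error $T_h^\ell(x,p)-\phi(x,p,\ell h)$ and its
$x$-derivative tend to zero, uniformly for $(x,p,\ell h)$ in compact sets.
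\item Suppose that $h_k\to0$, that $(y_k,p_k)\to(y,p^*)$ with $y\in W^u(u)$, and
that the iterates of $y_k$ under $T_{h_k}(\cdot,p_k)$ converge to
$x^s_{h_k}(p_k)$. Then $(y,p^*)\in\overline{\W}$.
\end{enumerate}}
\end{assumption}

\begin{remark}
The statement of \cite[Theorem~4]{WF} asks only for pointwise convergence of the
scheme, but its proof uses $C^1$ convergence on compact sets, as in (a).
Part (b) excludes spurious recovery and is an additional hypothesis.
Section~\ref{sec:bad} shows that it cannot be omitted.
\end{remark}

Theorem~\ref{the:num} is the corrected form of \cite[Theorem~4]{WF}.

\begin{theorem}\label{the:num}
\textit{Assume the conditions of Theorem~\ref{the:main} and
Assumption~\ref{ass:num}. All limits in $p$ are taken within $R_h$.
\begin{enumerate}[label=(\roman*)]
\item $\tilde F_h(p)\to A$ as $(p,h)\to(p^*,0)$, and the unstable eigenvalue and
eigenvector converge as in Theorem~\ref{the:spec}.
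\item If $(q,h)$ is near $(p^*,0)$ and $q\in\partial R_h$, then
\[
\lim_{p\to q}\tilde F_h(p)=D(x_h^u(q),q).
\]
\item Suppose also that the graph of $x_0$ is transverse to
$\{(x,p):x\in W^s(x^u(p))\}$, that $p^*$ is the unique point of $J\setminus R$
closest to some $p_0\in R$, and that $\{p\in J:\|p-p_0\|\le r\}$ is compact for
some $r>\|p^*-p_0\|$. If $p^*(h)$ is a point of $\partial R_h$ closest to $p_0$,
then $p^*(h)\to p^*$ and
\[
\lim_{h\to0}\ \lim_{p\to p^*(h)}\tilde F_h(p)=A.
\]
The same iterated limit takes the unstable eigenvalue and eigenvector to
$\lambda^*$ and $v^*$.
\end{enumerate}}
\end{theorem}

\section{Examples}\label{sec:ex}

In both examples $f$ does not depend on $p$, and \eqref{eq:dec} can be read off
from the phase portrait.

\subsection{Recovery on Both Sides of the CUEP}

Consider the smooth planar system given in polar coordinates by
\[
\dot r=\frac{r(1-r^2)}{1+r^2},\qquad \dot\theta=-r\sin\theta .
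\]
In Cartesian coordinates it has a source at the origin, a SEP at $(1,0)$, and a
saddle at $(-1,0)$. The region of attraction is the complement of the closed
negative horizontal axis. With $x_0(p)=(-1,p)$ we have $R=J\setminus\{0\}$ and
$p^*=0$.

Both halves of the unstable manifold of the saddle recover. The point at which
$x_p$ leaves a small ball around the saddle has different limits as
$p\downarrow0$ and as $p\uparrow0$. The proof in \cite{WF} takes just one half
to recover, so as written it omits this case. Our proof makes no distinction
between the two cases.

\subsection{A Convergent Scheme with Spurious Recovery}\label{sec:bad}

Let $n=1$, $J=(0,2)$, $x_0(p)=p$, and
\[
f(x)=\frac{x(x-1)}{1+x^2},\qquad f'(x)=\frac{x^2+2x-1}{(1+x^2)^2}.
\]
The SEP is $0$, and $R=(0,1)$, $p^*=u=1$, $A=1/2$. For $0<h<1$ put $z=3/h$.
Choose a smooth map $T_h$ that equals the exact time-$h$ map for $x\le z/3$,
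equals $3z-2x$ for $x\ge2z/3$, and satisfies $T_h(x)>x$ in between. This scheme
is artificial, but for small $h$ it is exact on any compact set over any bounded
time. So it satisfies Assumption~\ref{ass:num}(a) and the convergence hypothesis
of \cite{WF}. For every $p_0\in R$ we have $p^*(h)=1$.

The points $w_k=z\,(1-(-1/2)^k)$ satisfy $w_0=0$ and $w_k\to z$. For $k\ge1$
they lie in $[3z/4,3z/2]$, and $T_h(w_k)=w_{k-1}$. Fix $\delta\in(0,1)$. Since
$T_h(1)=1$ and $T_h(x)>x$ on $(1,2z/3]$, some iterate of the interval
$[1,1+\delta]$ contains $[1,2z/3]$. The next iterate, say the $\ell$th, contains
$[1,5z/3]$. Hence for each $k\ge1$ there is $p_k\in(1,1+\delta]$ with
$T_h^\ell(p_k)=w_k$.

After $\ell$ steps the orbit of $p_k$ runs through $w_k,\dots,w_1,0$. Therefore
$p_k\in R_h$, and $\tilde F_h(p_k)\to f'(z)<1/2$ as $k\to\infty$. As $\delta$ was
arbitrary, $f'(z)$ is a cluster value of $\tilde F_h$ at $p=1$. But
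$\tilde F_h(p)\to1/2$ as $p\uparrow1$, by Theorem~\ref{the:samp}. So the limit
of $\tilde F_h(p)$ as $p\to p^*(h)$ in $R_h$, asserted in \cite[Theorem~4]{WF},
does not exist for any $h\in(0,1)$.

\section{Proofs}\label{sec:proof}

The first lemma shows that a one-dimensional unstable manifold cannot run along
the boundary.

\begin{lemma}\label{lem:branch}
\textit{Assume the conditions of Proposition~\ref{pro:FH}, with $J$ sufficiently
small. If $x^i(p)$ is an equilibrium point with one unstable eigenvalue and
$y\in W^u(x^i(p))\setminus\{x^i(p)\}$, then $(y,p)\notin\partial\W$.}
\end{lemma}

\begin{proof}
First let $p=\bar p$, and suppose that $(y,\bar p)\in\partial\W$. By
\eqref{eq:dec}, $y\in W^s(x^k(\bar p))$ for some $k\in I$. The tangent line to
$W^u(x^i(\bar p))$ at $y$ is spanned by $f(y,\bar p)$, and this vector is also
tangent to the invariant manifold $W^s(x^k(\bar p))$. Transversality therefore
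forces $W^s(x^k(\bar p))$ to have dimension $n$. It is then a neighborhood of
$x^k(\bar p)$ disjoint from $W^s(x^s(\bar p))$, which contradicts
$x^k(\bar p)\subset\partial W^s(x^s(\bar p))$.

For general $p$, the set $W^u(x^i(p))\setminus\{x^i(p)\}$ consists of two
orbits. By \ref{F1} they pass through points that depend continuously on $p$.
Since $\partial\W$ is closed and invariant, both orbits avoid it for $p$ near
$\bar p$. As $I$ is finite, one neighborhood of $\bar p$ serves for all $i$.
\end{proof}

From now on assume the conditions of Theorem~\ref{the:main}. Let $V$ be the
trapping region \ref{F2} at $p^*$. Let $B$ be any closed ball centered at $u$
that is small enough to satisfy \ref{F1} and to miss $V$. Choose $a>0$ such that
$x_{p^*}(t)\in\inte B$ for all $t\ge a$, and define the first exit time
\[
b(p)=\inf\{t\ge a: x_p(t)\notin\inte B\}\in[a,\infty].
\]
Continuous dependence on each interval $[a,L]$ shows that
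\begin{equation}\label{eq:b}
b(p)\to\infty\quad\text{as }p\to p^*.
\end{equation}
The second lemma bounds the time that remains after the exit.

\begin{lemma}\label{lem:exit}
\textit{There is a constant $C$ such that, for every $p\in R\cup\partial R$ near
$p^*$ with $b(p)<\infty$, the trajectory $x_p$ reaches $V$ by time $b(p)+C$ and
satisfies $\|x_p(t)\|\le C$ for all $t\ge0$.}
\end{lemma}

\begin{proof}
Otherwise there are $p_k\to p^*$ in $R\cup\partial R$, with
$b_k=b(p_k)<\infty$, such that the conclusion fails for $p_k$ with $C=k$. By
\eqref{eq:b}, $b_k\to\infty$. Passing to a subsequence, we may assume that the
exit points $x_{p_k}(b_k)\in\partial B$ converge to some $y\in\partial B$. For
every $t\ge0$,
\[
\phi(y,p^*,-t)=\lim_{k\to\infty}x_{p_k}(b_k-t)\in B .
\]
Hence $y\in W^u(u)\setminus\{u\}$ by \ref{F1}. The closed invariant set
$\overline{\W}$ contains each $(x_0(p_k),p_k)$, so it contains $(y,p^*)$. By
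Lemma~\ref{lem:branch}, $(y,p^*)\in\W$.

Thus $\phi(y,p^*,c)\in\inte V$ for some $c>0$, and $x_{p_k}(b_k+c)\in V$ for all
large $k$. The arcs of $x_{p_k}$ over $[0,a]$ and $[b_k,b_k+c]$ converge
uniformly to arcs starting at $x_0(p^*)$ and $y$. The rest of $x_{p_k}$ lies in
$B\cup V$. So a single constant works for all large $k$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
Let $\epsilon>0$. Take $B$ so small that $D(x,p)$ is unstable and
$\|D(x,p)-A\|\le\epsilon$ for all $x\in B$ and all $p$ near $p^*$.

Let $p\in R$ be near $p^*$. Its trajectory converges to $x^s(p)\in V$, so
$b(p)<\infty$. The Jacobian is unstable on $B$ and stable on the forward
invariant set $V$, so Lemma~\ref{lem:exit} gives
\begin{equation}\label{eq:t}
b(p)\le t(p)\le b(p)+C.
\end{equation}
The lemma also gives a bound $\|D(x_p(t),p)-A\|\le M$ for $t\ge0$, with $M$
independent of $p$. On $[a,b(p)]$ this norm is at most $\epsilon$, and the rest
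of $[0,t(p)]$ has length at most $a+C$. Therefore
\begin{equation}\label{eq:est}
\|F(p)-A\|\le\epsilon+\frac{M(a+C)}{b(p)}.
\end{equation}
By \eqref{eq:b}, the right side is less than $2\epsilon$ for $p$ near $p^*$.

If instead $p\in\partial R$ is near $p^*$, then $x_p$ never reaches $V$, so
$b(p)=\infty$ by Lemma~\ref{lem:exit}. The controlling critical element of $p$
thus meets $B$. For $B$ small and $p$ near $p^*$, the only $x^i(p)$ that meets
$B$ is $x^u(p)$. Hence $F(p)=D(x^u(p),p)$, which is within $\epsilon$ of $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:spec}]
The argument applies to any real matrices that tend to $A$. Eigenvalues depend
continuously on the matrix, and $A$ is hyperbolic. So eventually there is
exactly one unstable eigenvalue, counted with multiplicity, and it tends to
$\lambda^*$. It is real because nonreal eigenvalues occur in pairs. Any limit
point of the unit eigenvectors is a unit eigenvector of $A$ for $\lambda^*$, and
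so equals $\pm v^*$. The normalization selects $v^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:samp}]
Keep the notation of the proof of Theorem~\ref{the:main}. As in \eqref{eq:t},
for $p\in R$ near $p^*$ we have $b(p)-h\le jh\le b(p)+C$. At most $(a+C)/h+2$ of
the times $0,h,\dots,jh$ lie outside $[a,b(p)]$. Hence
\begin{equation}\label{eq:dest}
\Bigl\|\frac1{j+1}\sum_{\ell=0}^jD(z_\ell,p)-A\Bigr\|
\le\epsilon+\frac{M(a+C+2h)}{b(p)}.
\end{equation}
Since $b(p)\to\infty$ and $(j+1)/j\to1$, we get $\hat F(p)\to A$. The proof of
Theorem~\ref{the:spec} gives the rest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:num}]
Put $N=\lceil1/h\rceil$ and $G_h=T_h^N$. By Assumption~\ref{ass:num}(a), $G_h$
and its $x$-derivative converge locally uniformly to the time-one map and its
$x$-derivative.

We first check that the trapping regions survive. Let $V$ be as in \ref{F2} at
some $q\in J$. The time-one map at $q$ contracts $V$ into its interior. For
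$(p,h)$ near $(q,0)$ the map $G_h(\cdot,p)$ does so too, and its fixed point is
$x_h^s(p)$. The intermediate iterates remain uniformly close to $V$. So
numerical orbits that start in $V$ converge to $x_h^s(p)$, are uniformly
bounded, and have stable Jacobians at every step.

\emph{(i)} Let $b(p,h)$ be the first time $\ell h\ge a$ at which
$z_\ell\notin\inte B$. Then \eqref{eq:b} and Lemma~\ref{lem:exit} hold for
numerical orbits, with $(p,h)\to(p^*,0)$ and $p\in R_h$. Indeed,
Assumption~\ref{ass:num}(a) replaces continuous dependence, and only the
identification of $y$ changes, as follows.

Along a sequence $(p_k,h_k)\to(p^*,0)$, the exit point is one step from a point
of $B$, and the length of such a step tends to zero. So a subsequence of the
exit points converges to some $y\in\partial B$. For $t>0$ and large $k$, the
iterate $\lceil t/h_k\rceil$ steps before the exit lies in $B$, and any limit
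point $w$ of these iterates satisfies $\phi(w,p^*,t)=y$. Thus
$y\in W^u(u)\setminus\{u\}$, and Assumption~\ref{ass:num}(b) gives
$(y,p^*)\in\overline{\W}$. The rest of the proof of Lemma~\ref{lem:exit} is
unchanged.

Now \eqref{eq:dest} holds with $b(p,h)$ in place of $b(p)$, and (i) follows.

\emph{(ii)} We claim that, for $B$ small and $(q,h)$ near $(p^*,0)$, the only
orbit $(w_\ell)_{\ell\in\mathbb Z}$ of $T_h(\cdot,q)$ in $B$ is the fixed point
$x_h^u(q)$. Choose norms on the stable and unstable subspaces of $A$ in which
$e^A$ and $e^{-A}$, respectively, have norm at most $\kappa<1$. Let $|\cdot|$ be
the maximum of the two, and fix $0<\eta<1-\kappa$. We may assume that
$x^u_h(q)\in B$ and that the derivative of $G_h(\cdot,q)$ is within $\eta$ of
$e^A$ on $B$. With $d_\ell=w_\ell-x_h^u(q)$ and $S=\sup_\ell|d_\ell|$, we then
have
\[
|d_{\ell+N}-e^Ad_\ell|\le\eta S .
\]
This bounds the stable part of $d_{\ell+N}$ and the unstable part of $d_\ell$ by
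$(\kappa+\eta)S$. Hence $S=0$, as claimed.

Fix such $B$, $q$ and $h$, with $q\in\partial R_h$ and with $(q,h)$ close enough
to $(p^*,0)$ for the numerical form of Lemma~\ref{lem:exit} to apply. Near $q$,
the set $R_h$ consists of the parameters whose orbits meet $\inte V$, so it is
open. Thus $q\notin R_h$, and the orbit of $q$ never meets $V$. As $p\to q$ in
$R_h$, the time needed to reach $V$ therefore tends to infinity, and so does
$b(p,h)$.

For each $\delta>0$ there is an $L$ such that, for $p$ near $q$, any iterate
that is the midpoint of $2L+1$ consecutive iterates in $B$ lies within $\delta$
of $x_h^u(q)$. Otherwise a diagonal subsequence would give an orbit that
contradicts the claim. So all but a bounded number of $z_0,\dots,z_j$ lie within
$\delta$ of $x_h^u(q)$. These states are uniformly bounded and $j\to\infty$,
which proves (ii).

\emph{(iii)} We follow the outline in \cite{WF}. By the trapping argument, each
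point of $R$ has a neighborhood that lies in $R_h$ for all small $h$. Let $P$ be
a small connected neighborhood of $p^*$. It meets $R$, and hence it meets $R_h$
for small $h$. We show that it also meets $J\setminus R_h$.

Use coordinates $(\xi,\zeta)\in\R^{n-1}\times\R$ at $u$ along the stable and
unstable subspaces. The local stable manifold of $x^u(p)$ is a $C^1$ graph
$\zeta=g(\xi,p)$. Local stable manifolds of hyperbolic fixed points depend
continuously on the map in the $C^1$ topology \cite[Chapter~5]{Shub}. So that of
$x_h^u(p)$ under $G_h$ is a graph $\zeta=g_h(\xi,p)$ over the same domain, where
$g_h$ is continuous and $g_h\to g$ uniformly.

Take $a$ large, and evaluate $\zeta-g(\xi,p)$ at $x_p(a)$. The resulting
function of $p$ vanishes at $p^*$. Its differential there is nonzero, because
the flow preserves transversality. It therefore takes both signs on $P$. For
small $h$, so does $\zeta-g_h(\xi,p)$ evaluated at $z_{\lceil a/h\rceil}$, and
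this function has a zero $p\in P$. The numerical orbit of that $p$ converges to
$x_h^u(p)$, so $p\notin R_h$.

Hence $P$ meets $\partial R_h$ for small $h$. As $P$ can be arbitrarily small,
$p^*(h)$ exists and $\limsup_{h\to0}\|p^*(h)-p_0\|\le\|p^*-p_0\|$. The points
$p^*(h)$ lie in a compact subset of $J$. No limit point of them lies in $R$, by
the first observation above, so every limit point equals $p^*$. Finally, (ii)
shows that the inner limit is $D(x_h^u(p^*(h)),p^*(h))$, which tends to $A$.
The proof of Theorem~\ref{the:spec} applies to both limits.
\end{proof}

\section{Conclusion}\label{sec:con}

In the setting of Wang and Fisher, convergence of the averaged Jacobian follows
from two observations. Limits of exit points lie on the unstable manifold of the
CUEP, and, apart from the CUEP itself, this manifold avoids the region of
attraction boundary. Together they bound the time spent away from the CUEP
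during the averaging window, while the length of the window diverges. The same
bound covers exact samples, and it covers $C^1$-convergent schemes without
spurious recovery. It would be useful to know which standard schemes exclude
spurious recovery when a branch of the unstable manifold is unbounded.

\end{document}
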